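# Bisimulation Metrics Reduce to Classification, and Can be Learned in Arbitrary State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that learns the bisimulation metric of a Markov chain from sampled trajectories, at a cost that does not depend on the number of states. We assume only that a hypothesis class contains the cells of some partition into approximately bisimilar states, each visited with non-negligible probability. The sample size, the running time and the number of calls to a standard classification oracle are polynomial in the inverse of this probability, the effective horizon, the inverse accuracy and the VC dimension. No model of the dynamics, Bellman completeness, resets, or separation between cells is needed, and the observations may contain arbitrary temporally correlated distractors.

The algorithm returns a nearly isometric embedding of the states. It also returns a small chain that is close to the original in optimal transport distance. The main difficulty is that the metric is a deeply nested nonlinear function of the transition kernel, so a constant loss at each level would be exponential in the horizon. We make the errors accumulate additively, by treating rare large errors with calibration and frequent small ones with debiasing. We also give a least-squares version, which runs in near-linear time on compressible finite chains, and an instance-wise lower bound showing that compressibility is necessary.

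## 1 Introduction

A good representation of a large stochastic process keeps what affects future rewards and drops everything else. Bisimulation metrics make this precise (Desharnais et al., 2004; Ferns et al., 2004), and many methods in reinforcement learning train an encoder whose distances should match them (Castro, 2020; Zhang et al., 2021). The metric compares entire next-state distributions, however, and a trajectory shows a single successor of each state. These methods therefore assume deterministic or Gaussian transitions, or replace the metric by a surrogate (Castro et al., 2021).

A separate line of work has guarantees for the true metric. Calo et al. (2024) identified it with an optimal transport distance between Markov chains, and computed it for known finite chains by Sinkhorn Value Iteration. They named representation learning and learning from data as the next steps. Calo et al. (2025) estimated the distance between $n$-state chains from order $n^3$ sampled transitions, with order $n^4$ operations per sample. Calo et al. (2026) used that estimator to fit small models by gradient descent. They report that the approach is limited to a few hundred states, and leave function approximation open.

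In this paper we show that the true metric can be learned with function approximation, under a realizability assumption of the kind used in supervised learning. Our main result, Theorem 2, reduces the problem to polynomially many weighted classification problems. To our knowledge, it is the first polynomial, oracle-efficient guarantee for this task that requires neither a model class nor closure under the transition operator.

The proof has two parts. First, we express the metric through polynomially many conditional expectations, which can be estimated without revisiting states. Second, we show how to estimate these nested expectations without amplifying errors, even though the targets built from earlier estimates are no longer realizable. Related work and the sources of our tools are discussed in Appendix A.

**Notations.** We write $\|\cdot\|$ for the maximum norm, $1_G$ for the indicator of $G$, and $a_+=\max(a,0)$. For a kernel $P$, let $P_x=P(\cdot|x)$ and $Pg(x)=\int g\,dP_x$. The 1-Wasserstein distance with ground pseudometric $\rho$ is $W_\rho$, and $W$ denotes the case of the maximum norm. The letter $C$ denotes absolute constants. Running times count operations on real numbers.

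## 2 Preliminaries

### 2.1 Bisimulation metrics

A Markov chain $M=(\mathcal X,P,r,\nu_0)$ consists of a standard Borel state space, an unknown transition kernel, a known reward function $r:\mathcal X\to[0,1]$, and an initial distribution. Fix $\gamma\in(0,1)$, let $d_0=0$, and define

$$d_j(x,x')=(1-\gamma)|r(x)-r(x')|+\gamma W_{d_{j-1}}(P_x,P_{x'}).\tag{1}$$

By induction, $d_j$ is the pullback of a compact metric under a Borel map, so it is measurable. The *bisimulation metric* is $d=\lim_j d_j$. It is a pseudometric bounded by 1, it is the fixed point of (1), and $0\le d-d_j\le\gamma^j$.

States of different chains are compared in the disjoint union. Up to normalization, the distance between the initial states is then the bicausal optimal transport distance between the chains (Calo et al., 2024).

### 2.2 The learning problem

Let $\nu=(1-\gamma)\sum_{t\ge0}\gamma^t\nu_0P^t$ be the discounted occupancy measure. It can be sampled by running the chain for a geometric time. Since $\nu=(1-\gamma)\nu_0+\gamma\nu P$,

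$$\mathbb E_\nu[\gamma Pg]\le \mathbb E_\nu g\qquad\text{for all } g\ge0.\tag{2}$$

Given an accuracy $\varepsilon\in(0,1/2]$, we set $T=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$, so that $\gamma^T\le\varepsilon$. The learner observes independent trajectories $X_0,\dots,X_T$ with $X_0\sim\nu$.

We call $h:\mathcal X\to\mathbb R^K$ an *$\eta$-accurate embedding* if there is a function $e\ge0$ with $\mathbb E_\nu e\le\eta$ such that

$$\bigl|\,\|h(x)-h(x')\|-d(x,x')\,\bigr|\le e(x)+e(x')\qquad\text{for all }x,x'.$$

The average error is then at most $2\eta$ under every joint distribution whose marginals are $\nu$.

The learner has a class $\mathcal G$ of subsets of $\mathcal X$ with VC dimension at most $v$. It accesses $\mathcal G$ through a *classification oracle*: given points $x_i$ and real weights $w_i$, the oracle returns a set $G\in\mathcal G$ maximizing $\sum_iw_i1_G(x_i)$. Membership in a returned set can be evaluated in unit time.

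**Assumption 1.** There is a partition of $\mathcal X$ into cells belonging to $\mathcal G$, each with $d$-diameter at most $\varepsilon$ and $\nu$-probability at least $1/k$.

The learner knows $k$ and $\varepsilon$, but not the partition. For example, suppose that $x$ encodes a pair $(y,\xi)$, where $y$ takes finitely many values and determines both the reward and the law of the next $y$. The level sets of $y$ have diameter zero, however the distractor $\xi$ evolves. Other members of $\mathcal G$ may depend on $\xi$, and their images under $P$ may be arbitrarily complicated. Positive diameters allow continuous latent states as well.

## 3 Bisimulation metrics as distances between conditional expectations

By duality, the Wasserstein distance in (1) is a supremum over all Lipschitz functions. If most next-state laws are close to one of $L$ *prototypes*, one function for each pair of prototypes is enough. Let $K=2L^2$, and fix a smoothing parameter $\Delta>0$.

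**Lemma 1.** Let $p,p'$ be distributions on a common set of $L$ points in $[0,1]^K$. In polynomial time one can construct a smooth $f:[0,1]^K\to[0,1]$ with $\|\nabla f\|_1\le1$ such that

$$\int f\,d(p-p')\ge W(p,p')-\Delta\log(4L^3)$$

and, for all $z,z'$,

$$|f(z')-f(z)-\langle\nabla f(z),z'-z\rangle|\le\min\Bigl\{2\|z'-z\|,\frac{\|z'-z\|^2}{2\Delta}\Bigr\}.\tag{3}$$

Suppose that at each stage $j=1,\dots,T$ we are given prototypes $p_{j,1},\dots,p_{j,L}$ on a common set of $L$ points in $[0,1]^K$. Index the $K$ coordinates by triples $(i,l,\pm)$.

- Both coordinates $(i,l,\pm)$ of $f_j:[0,1]^K\to[0,1]^K$ are the function given by Lemma 1 for $(p_{j,i},p_{j,l})$.
- The vector $c(x)$ equals $(1-\gamma)r(x)$ on the $+$ coordinates and $(1-\gamma)(1-r(x))$ on the $-$ coordinates.

The *exact features* $u_j:\mathcal X\to[0,1]^K$ are $u_0=0$ and

$$u_j(x)=c(x)+\gamma\,\mathbb E\bigl[f_j(u_{j-1}(X_1))\mid X_0=x\bigr].\tag{4}$$

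Let $q_j(x)$ be the law of $u_{j-1}(X_1)$ given $X_0=x$. We measure the quality of the prototypes by

$$a_j(x)=\gamma\min_i W(q_j(x),p_{j,i}).$$

**Theorem 1.** For any prototypes and all $j,x,x'$,

$$\|u_j(x)-u_j(x')\|\le d(x,x')\qquad\text{and}\qquad\gamma W(q_j(x),q_j(x'))\le d(x,x').\tag{5}$$

Moreover, $d(x,x')\le\|u_T(x)-u_T(x')\|+A(x)+A(x')$ for a function $A\ge0$ with

$$\mathbb E_\nu A\le\gamma^T+T\Delta\log(4L^3)+2\sum_{j=1}^T\mathbb E_\nu a_j.$$

Both statements are proved in Appendix B. Note that (5) holds even when the prototypes are poor. The exact features therefore remain as easy to cluster as the original metric at every stage.

## 4 Kantorovich Feature Iteration

### 4.1 Formal definition

Our algorithm, Kantorovich Feature Iteration (KFI), chooses prototypes and maintains estimates $h_j$ of the features $u_j$.

> **Algorithm 1 (KFI).** Set $h_0=0$. For $j=1,\dots,T$:
>
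> 1. **Atoms.** Evaluate $h_{j-1}$ at $L$ independent samples from $\nu$, and call the values *atoms*. Let $\zeta_j(x)$ be the atom nearest to $h_{j-1}(x)$.
> 2. **Prototypes.** Find $L$ distributions on the atoms that approximate the conditional laws of $\zeta_j(X_1)$ given $X_0$.
> 3. **Potentials.** Construct $f_j$ from these prototypes.
> 4. **Fit.** Find $h_j:\mathcal X\to[0,1]^K$ that predicts $Z_j=c(X_0)+\gamma f_j(h_{j-1}(X_1))$ from $X_0$.
>
> Output $h_T$.

Steps 2 and 4 are specified below. For a random vector $Z$, write $\bar Z(x)=\mathbb E[Z\mid X_0=x]$. Let $e_j(x)=\|h_j(x)-u_j(x)\|$. Since $f_j$ is nonexpansive,

$$\|\bar Z_j(x)-u_j(x)\|\le\gamma Pe_{j-1}(x).\tag{6}$$

If we could learn $\bar Z_j$ accurately, the errors would simply add. But Assumption 1 says nothing about $\bar Z_j$, which inherits the mistakes of $h_{j-1}$. The usual bound for misspecified regression loses a factor larger than one at every stage, and this is what we have to avoid.

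### 4.2 Implementation with a classification oracle

We use two subroutines. In both, $(X,Z)$ is a pair that we can sample, with $X\sim\nu$ and $Z\in\mathcal C$. The set $\mathcal C\subseteq[-B,B]^n$ is a box or the probability simplex, and $B\ge1$. A *predictor* is a map $h:\mathcal X\to\mathcal C$, and a *test* is an efficiently computable map $t:\mathcal C\to[-1,1]^n$.

The first subroutine is the boosting procedure used for multicalibration (Hébert-Johnson et al., 2018).

**Lemma 2.** Suppose that a randomized rule assigns at most $N$ tests to any predictor. There is a procedure that invokes the rule once per round, for at most $R=\lceil16n^2B^2/\alpha^2\rceil+1$ rounds. With probability $1-\delta$, it returns a predictor $h$ such that every test assigned to $h$ in the last round satisfies

$$\mathbb E\bigl[1_G(X)\langle t(h(X)),h(X)-Z\rangle\bigr]\le\alpha\qquad\text{for all }G\in\mathcal G.\tag{7}$$

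Each round uses $N$ oracle calls and $O((nB/\alpha)^2(v+\log(NR/\delta)))$ samples.

The second subroutine locates the mean of $Z$ on each cell without identifying the cells. Let $|z|_{\mathcal T}=\max_{t\in\mathcal T}\langle t,z\rangle$, where $\mathcal T\subseteq[-1,1]^n$ is compact, convex and symmetric, and a maximizer is efficiently computable. Suppose that $\mathcal C$ has diameter at most $2B$ in this seminorm. For independent $X,\tilde X\sim\nu(\cdot|G)$, put

$$\sigma_G=\mathbb E\,|\bar Z(X)-\bar Z(\tilde X)|_{\mathcal T}.$$

**Lemma 3.** Fix at most $k$ unknown sets in $\mathcal G$, each of probability at least $1/k$. Let $L\ge C(Bk/\varepsilon)\log(nBk/(\varepsilon\delta))$. With polynomially many samples, operations and oracle calls, one can produce $L$ points of $\mathcal C$ with the following property. With probability $1-\delta$, for each of the fixed sets $G$, some point is within $|\cdot|_{\mathcal T}$-distance $\sigma_G+\varepsilon$ of $\mathbb E[Z\mid X\in G]$.

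**Step 2.** Apply Lemma 3 to the indicator vector of $\zeta_j(X_1)$, with values in the simplex. Let $\mathcal T$ consist of the $\gamma$-Lipschitz functions on the atoms that vanish at the first atom. By Kantorovich duality, $|p-p'|_{\mathcal T}=\gamma W(p,p')$.

**Step 4.** By convexity, (7) can keep $h_j$ as close to a given center as $\bar Z_j$ is, on average over every cell. We thus need centers close to the values of $u_j$. Centers estimated from $Z_j$ would carry the existing error, which would then be counted more than once. We estimate them from a debiased target instead.

Let $Y_0=0$. With $z=h_{j-1}(x_1)$ and $Df_j$ the Jacobian of $f_j$, define

$$Y_j(x_0,\dots,x_j)=c(x_0)+\gamma f_j(z)+\gamma Df_j(z)\bigl(Y_{j-1}(x_1,\dots,x_j)-z\bigr).\tag{8}$$

The rows of $Df_j$ have $\ell_1$-norm at most one, so $\|Y_j\|\le2j$. Set $b_j=12j\varepsilon$. Step 4 has two parts.

- **(a)** Apply Lemma 3 to $Y_j(X_0,\dots,X_j)$ in the maximum norm, with $\mathcal C=[-2T,2T]^K$. Call the resulting points *centers*.
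- **(b)** Apply Lemma 2 to $Z_j$, with $\mathcal C=[0,1]^K$ and $\alpha=\varepsilon/(8k^2T^2)$. For each center $m$, use as a test a subgradient of
$$\psi_m(z)=(\|z-m\|-b_{j-1}-6\varepsilon)_+.$$
The resulting predictor is $h_j$.

Debiasing reduces small errors to second order, but it can magnify rare large ones. For this reason $Y_j$ is used only to place the centers, and the predictor is fitted to $Z_j$.

### 4.3 Guarantees

For a failure probability $\delta\in(0,1/2]$, set $L=\lceil C(kT/\varepsilon)\log(kT/(\varepsilon\delta))\rceil$ with a large enough constant. The following is our main result.

**Theorem 2.** Suppose that Assumption 1 holds, and run KFI as in Section 4.2 with $\Delta=576T^3\varepsilon$. The numbers of trajectories, operations and oracle calls are polynomial in $k$, $T$, $1/\varepsilon$, $v$ and $\log(1/\delta)$. With probability at least $1-\delta$, the output is an $\eta$-accurate embedding with

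$$\eta=O(T^4\varepsilon\log L).$$

If the partition is an exact bisimulation, Assumption 1 holds for every $\varepsilon$. Any desired accuracy is then reached at polynomial cost. The proof is in Appendix C.

When conditional expectations can be learned directly, we need no condition on cell probabilities, and the bound improves.

**Theorem 3.** Suppose that $\mathbb E_\nu d(X,S)\le\varepsilon$ for some unknown set $S$ of at most $k$ states. Suppose also that a regression procedure estimates $Pg$ to accuracy $\varepsilon/(KT)$ in $L_1(\nu)$, with any prescribed confidence, for any given $g:\mathcal X\to[0,1]$. Then KFI can be implemented with $O(KT)$ regressions and polynomially many further samples, operations and evaluations of the fitted functions. With probability at least $1-\delta$, its output is $83T\varepsilon$-accurate.

On a finite state space, empirical means provide such a procedure. The sample size and the running time are then $\tilde O(|\mathcal X|)\cdot\mathrm{poly}(k,T,1/\varepsilon,\log(1/\delta))$. If the kernel is linear in bounded known features, least squares gives a polynomial-time algorithm without any oracle.

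The lower bound on cell probabilities in Assumption 1 is needed only for computational efficiency.

**Proposition 1.** Suppose that $\mathcal X$ has a partition into at most $k$ cells in $\mathcal G$, with representatives $x_G$ satisfying $\sum_G\mathbb E_\nu[1_G(X)d(X,x_G)]\le\varepsilon$. Then an $O(T^2\varepsilon)$-accurate embedding can be learned with probability $1-\delta$ from polynomially many single transitions, using exponentially many oracle calls.

Finally, the embedding yields a small model.

**Corollary 1.** In Theorem 2 or 3, let $\eta\ge\varepsilon$ be the stated accuracy. Polynomially many further transitions yield a chain $\hat M$ with at most $L$ states and an encoder $\phi$ into its state space such that, with probability at least $1-2\delta$,

$$\mathbb E_{\nu_0}d(X,\phi(X))\le\frac{17\eta}{1-\gamma}.$$

To estimate the transport distance between two large chains with fixed initial states, one can therefore compress both and run Sinkhorn Value Iteration on the results. The triangle inequality bounds the error. The last three statements are proved in Appendix D.

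## 5 A lower bound

Our guarantees depend on the size of an approximate abstraction. We now show that this dependence remains necessary when all the regressions are easy.

Consider chains started at a fixed $x_0$, with $P_x=\sum_{i=1}^\ell w_i(x)\mu_i$. The probability vectors $w(x)$ are known and the distributions $\mu_i$ are unknown. Every $Pg$ is linear in $w$, so regression costs only polynomially in $\ell$. Let $k_\varepsilon(M)$ be the least number of states of a chain within distance $\varepsilon$ of $M$.

**Theorem 4.** Let $M$ be any such chain. Consider an algorithm that samples at most $m\ge1$ transitions, from adaptively chosen states. Suppose that it accepts $M$ with probability at least $2/3$. Suppose that it rejects, with probability at least $2/3$, every chain with the same $w$, $r$ and $x_0$ at distance more than $\varepsilon$ from $M$. Then

$$m\ge\sqrt{\frac{k_\varepsilon(M)-1}{2\ell}}.$$

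Conversely, Theorem 3 and Corollary 1 solve this problem with $\mathrm{poly}(\ell,k_{\varepsilon'}(M),T,1/\varepsilon)$ samples, where $\varepsilon'=\varepsilon/\mathrm{poly}(T)$. Up to polynomials and this change of scale, compressibility thus determines the sample complexity of every instance in the class. It can be exponential in $\ell$. Appendix D.4 proves these claims.

## 6 Discussion

**Representation learning.** A class that can express an abstraction is sufficient for learning the metric. It does not have to express the dynamics of the information being discarded. The sampling bias of the Wasserstein distance also disappears, because KFI solves transport problems only between distributions on its own atoms.

**Limitations of the theory.** The polynomials are large, and we have not tested the algorithm. Theorem 2 is efficient relative to the classification oracle, which is itself intractable for many classes. We do not know whether the guarantee of Proposition 1 can be achieved with polynomially many oracle calls.

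**From Markov chains to decision processes.** Our results cover the on-policy metric of an MDP (Castro, 2020). They do not cover the metric that maximizes over actions, since inequality (2) then fails.

## A Extended discussion of related work

### A.1 Learning metrics and abstractions

The closest work with function approximation is that of Bayraktar and Han (2023). They analyze fitted value iteration for bicausal transport under approximate completeness, using batches of successors of each sampled state. Kiefer and Tang (2021) compress sampled finite chains, with an error guarantee but no bound on the size of the output.

For block MDPs, Du et al. (2019) and Misra et al. (2020) give oracle-efficient decoders. They assume that observations are conditionally independent given the latent states. Correlated distractors have been handled under nearly deterministic latent dynamics (Efroni et al., 2022) or with resets (Mhammedi et al., 2024). These works also address control and exploration, which we do not. Xie and Jiang (2021) learn value functions under realizability through a tournament over all pairs of hypotheses. Proposition 1 has a similar purely statistical character.

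### A.2 Sources of the techniques

The features (4) are smoothed versions of the logical expressions of Desharnais et al. (2004). Rady and van Breugel (2023) build such expressions from Kantorovich potentials for known finite chains. One test per pair of candidate distributions is the idea of Yatracos (1985).

Lemma 2 is standard, and the use of calibration to control convex losses underlies omniprediction (Gopalan et al., 2022). The correction (8) follows debiased and doubly robust estimation (Chernozhukov et al., 2018; Jiang and Li, 2016). Corollary 1 adapts the aggregation argument of Ferns et al. (2004). Theorem 4 combines a birthday argument with the link between empirical measures and covering numbers (Dudley, 1969). Our main technical contribution is the combination of calibration, Lemma 3 and debiasing in Section C.2.

## B The proof of Theorem 1

*Proof of Lemma 1.* Let $z_1,\dots,z_L$ be the points. Compute an optimal Kantorovich potential, that is, a 1-Lipschitz function $\varphi$ on these points with $\langle\varphi,p-p'\rangle=W(p,p')$. Its McShane extension $f^0(z)=\min_a(\varphi_a+\|z-z_a\|)$ agrees with $\varphi$ at the points. Define

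$$s(z)=\Delta\log\sum_{i=1}^K\bigl(e^{z(i)/\Delta}+e^{-z(i)/\Delta}\bigr),\qquad \tilde f(z)=-\Delta\log\sum_{a=1}^Le^{-(\varphi_a+s(z-z_a))/\Delta}.$$

Then $-\Delta\log L\le\tilde f-f^0\le\Delta\log(2K)$. Since $2KL=4L^3$, this gives the bound on the integral.

The gradient of $\tilde f$ is a convex combination of signed coordinate vectors, so its $\ell_1$-norm is at most one. The second derivative in a direction $y$ is $1/\Delta$ times the difference between an average of variances and another variance. All these variances are of variables bounded by $\|y\|$. The second derivative is thus at most $\|y\|^2/\Delta$ in absolute value. These two bounds give (3).

Finally, add a constant so that the value at the center of the cube is $1/2$. The resulting function $f$ takes values in $[0,1]$. ∎

*Proof of Theorem 1.* Let $\rho_j(x,x')=\|u_j(x)-u_j(x')\|$. Because both signs of the reward appear,

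$$\rho_j(x,x')=(1-\gamma)|r(x)-r(x')|+\gamma\Bigl\|\int f_j\,d\bigl(q_j(x)-q_j(x')\bigr)\Bigr\|.\tag{9}$$

The last norm is at most $W(q_j(x),q_j(x'))$. If $\rho_{j-1}\le d$, this in turn is at most $W_d(P_x,P_{x'})$. The fixed-point equation gives both parts of (5) by induction.

For the reverse direction, let $p,p'$ be the prototypes nearest to $q_j(x),q_j(x')$. Let $f$ be the corresponding coordinate of $f_j$, and put $\lambda=\Delta\log(4L^3)$. The triangle inequality, Lemma 1 and the Lipschitz property give

$$\begin{aligned}\gamma W(q_j(x),q_j(x'))&\le\gamma\int f\,d(p-p')+\lambda+a_j(x)+a_j(x')\\&\le\gamma\int f\,d\bigl(q_j(x)-q_j(x')\bigr)+\lambda+2a_j(x)+2a_j(x').\end{aligned}\tag{10}$$

Set $A_0=0$ and $A_j=2a_j+\lambda+\gamma PA_{j-1}$. We claim that $d_j(x,x')\le\rho_j(x,x')+A_j(x)+A_j(x')$.

Assume the claim for $j-1$. By disintegration, an optimal coupling of $q_j(x),q_j(x')$ lifts to a coupling of $P_x,P_{x'}$. Hence

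$$W_{d_{j-1}}(P_x,P_{x'})\le W(q_j(x),q_j(x'))+PA_{j-1}(x)+PA_{j-1}(x').$$

Together with (1), (9) and (10), this proves the claim for $j$. Take $A=A_T+\gamma^T$ and apply (2). ∎

## C The proof of Theorem 2

We first establish the subroutines. We then bound the estimation errors $e_j$, and finally the prototype errors $a_j$.

Every subroutine uses fresh samples and is analyzed conditionally on the earlier ones. We divide the failure probability equally among the calls and work on the event that all succeed. Our choice of $L$ meets the requirement of Lemma 3, because $B\le2T$ and the dimension $n\le2L^2$ enters only through its logarithm.

### C.1 General tools

*Proof of Lemma 2.* Start with a constant predictor. In each round, draw the tests and then a fresh sample of the stated size.

The weights $\langle t(h(X)),h(X)-Z\rangle$ are bounded by $2nB$. For a VC class with fixed weights bounded by $2nB$, the standard uniform deviation bound for $m$ samples is $O(nB\sqrt{(v+\log(1/\delta'))/m})$, with probability $1-\delta'$. So, with probability $1-\delta/R$, the left side of (7) is estimated within $\alpha/4$ for all the tests and all $G$.

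Maximize each estimate with the oracle. If all maxima are at most $3\alpha/4$, stop, and (7) holds. Otherwise we have found $t$ and $G$ whose true value is at least $\alpha/2$. Replace $h(x)$ by the Euclidean projection onto $\mathcal C$ of

$$h(x)-\frac{\alpha}{2n}1_G(x)\,t(h(x)).$$

This decreases $\mathbb E\|h(X)-Z\|_2^2$ by at least $\alpha^2/(2n)-\alpha^2/(4n)=\alpha^2/(4n)$. The initial value is at most $4nB^2$, so the procedure stops within $R$ rounds. The predictor is evaluated at a new point by replaying the updates. ∎

*Proof of Lemma 3.* Choose a maximizer $\tau(z)\in\mathcal T$ for $|z|_{\mathcal T}$ such that $\tau(-z)=-\tau(z)$. This can be done by defining it on lexicographically positive vectors and setting $\tau(0)=0$.

Run Lemma 2 with $\alpha=\varepsilon/(8nk)$, failure probability $\delta/2$, and the following rule. Given $h$, draw $x_1,\dots,x_L\sim\nu$. The tests are the $2n$ signed coordinate vectors and the maps $z\mapsto\tau(z-h(x_i))$. Output the points $h(x_i)$ of the last round.

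Fix a round and one of the sets $G$. Let $X,\tilde X\sim\nu(\cdot|G)$ be independent, and define

$$\Gamma(x)=\mathbb E|h(X)-h(x)|_{\mathcal T},\qquad\Lambda(x)=\mathbb E\langle\tau(h(X)-h(x)),h(X)-\bar Z(X)\rangle.$$

Exchanging $X$ and $\tilde X$ and using that $\tau$ is odd, we get

$$2\,\mathbb E\Lambda(\tilde X)=\mathbb E\bigl\langle\tau(h(X)-h(\tilde X)),\,h(X)-h(\tilde X)-\bar Z(X)+\bar Z(\tilde X)\bigr\rangle\ge\mathbb E\Gamma(\tilde X)-\sigma_G.$$

Thus $(\Gamma-2\Lambda)(\tilde X)$ has mean at most $\sigma_G\le2B$. It is also bounded below by $-4B$. By Markov's inequality, it is at most $\sigma_G+\varepsilon/2$ with probability at least $\varepsilon/(13B)$.

Since $\nu(G)\ge1/k$, some sampled $x_i$ satisfies this bound, except with probability $\exp(-L\varepsilon/(13Bk))$. The assumption on $L$ permits a union bound over all rounds and sets.

In the last round, (7) gives $\Lambda(x_i)\le k\alpha$. The coordinate tests give $\|\mathbb E[h(X)-\bar Z(X)]\|_1\le nk\alpha$. By Jensen's inequality,

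$$|h(x_i)-\mathbb E\bar Z(X)|_{\mathcal T}\le\Gamma(x_i)+nk\alpha\le\sigma_G+\varepsilon/2+3nk\alpha\le\sigma_G+\varepsilon.\qquad∎$$

The next two lemmas control the atoms.

**Lemma 4.** Let $\xi$ be a random point in a space of diameter at most one. Suppose that its expected distance to some set of $k$ points is at most $\kappa$. If $L\ge(2k/\varepsilon)\log(k/\delta)$, then with probability $1-\delta$, its expected distance to a set of $L$ independent copies is at most $3\kappa+\varepsilon$.

*Proof.* Partition the space according to the nearest of the $k$ points. Parts of probability below $\varepsilon/k$ contribute at most $\varepsilon$ in total.

In every other part, at least half the mass lies within twice the mean distance from the center. With probability $1-\delta$, each such region contains a sample. The triangle inequality completes the proof. ∎

Let $\pi_j(x)$ be the law of $\zeta_j(X_1)$ given $X_0=x$, and put $\omega_j(x)=\gamma W(\pi_j(x),q_j(x))$.

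**Lemma 5.** If $\mathbb E_\nu d(X,S)\le\varepsilon$ for a set $S$ of at most $k$ states, then

$$\mathbb E_\nu\|\zeta_j-h_{j-1}\|\le4\varepsilon+3\,\mathbb E_\nu e_{j-1}\qquad\text{and}\qquad\mathbb E_\nu\omega_j\le4\varepsilon+4\,\mathbb E_\nu e_{j-1}.$$

*Proof.* By (5), the expected distance from $h_{j-1}(X)$ to $u_{j-1}(S)$ is at most $\varepsilon+\mathbb E_\nu e_{j-1}$. Lemma 4 gives the first bound. The second follows from $\omega_j\le\gamma P\|\zeta_j-u_{j-1}\|$ and (2). ∎

Under Assumption 1, the lemma applies with one point of $S$ in each cell.

### C.2 Propagation of errors

Recall that $b_j=12j\varepsilon$ and $\alpha=\varepsilon/(8k^2T^2)$. Let $o_j=(e_j-b_j)_+$ be the part of the error above the tolerance $b_j$.

**Lemma 6.** For all $j\le T$, we have $\mathbb E_\nu o_j\le jk\alpha$.

*Proof.* The claim is trivial for $j=0$. Suppose that it holds at all stages before $j$.

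*The bias of $Y_j$.* Let $\beta_i(x)=\|\bar Y_i(x)-u_i(x)\|$, so that $\beta_0=0$. Abbreviate $z=h_{i-1}(X_1)$ and $z'=u_{i-1}(X_1)$. By (4), (8) and the Markov property, $\bar Y_i(x)-u_i(x)$ equals

$$\gamma\,\mathbb E\Bigl[f_i(z)+Df_i(z)(z'-z)-f_i(z')+Df_i(z)\bigl(\bar Y_{i-1}(X_1)-z'\bigr)\Bigm|X_0=x\Bigr].$$

By (3) and the bound on the rows of $Df_i$,

$$\beta_i\le\gamma P\Bigl(\min\Bigl\{2e_{i-1},\frac{e_{i-1}^2}{2\Delta}\Bigr\}+\beta_{i-1}\Bigr).$$

Where $o_{i-1}\le b_T$ we have $e_{i-1}\le2b_T$, and elsewhere $e_{i-1}\le2o_{i-1}$. The minimum is therefore at most $2b_T^2/\Delta+4o_{i-1}$. Unrolling the recursion gives

$$\beta_j\le\frac{2Tb_T^2}{\Delta}+4\sum_{i<j}(\gamma P)^{j-i}o_i.$$

The first term equals $\varepsilon/2$. For every cell $G$, inequality (2), the induction hypothesis and $\nu(G)\ge1/k$ now imply

$$\mathbb E_\nu[\beta_j\mid G]\le\varepsilon/2+4k\cdot T^2k\alpha=\varepsilon.\tag{11}$$

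*The centers.* By (5), the set $u_j(G)$ has diameter at most $\varepsilon$. Together with (11), this gives $\sigma_G\le3\varepsilon$ for the target $Y_j$. It also places $\mathbb E[Y_j\mid X_0\in G]$ within $2\varepsilon$ of every point of $u_j(G)$. By Lemma 3, some center $m_G$ satisfies

$$\|m_G-u_j(x)\|\le6\varepsilon\qquad\text{for all }x\in G.\tag{12}$$

Crucially, this bound does not grow with $j$.

*The fit.* On $G$, inequalities (6) and (12) give

$$\psi_{m_G}(\bar Z_j(x))\le\gamma Po_{j-1}(x).$$

Since $b_j=b_{j-1}+12\varepsilon$, inequality (12) also gives $o_j(x)\le\psi_{m_G}(h_j(x))$ on $G$.

Let $t$ be the subgradient of $\psi_{m_G}$ used as a test. By convexity,

$$\psi_{m_G}(h_j)\le\psi_{m_G}(\bar Z_j)+\langle t(h_j),h_j-\bar Z_j\rangle.$$

Integrating over $G\in\mathcal G$ and applying (7), we obtain

$$\mathbb E_\nu[1_Go_j]\le\mathbb E_\nu[1_G\,\gamma Po_{j-1}]+\alpha.$$

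There are at most $k$ cells. Summing over them and using (2) yields $\mathbb E_\nu o_j\le\mathbb E_\nu o_{j-1}+k\alpha$. ∎

In particular, $\mathbb E_\nu e_j\le13T\varepsilon$ for all $j\le T$.

### C.3 Prototype errors and the final bound

Consider the call to Lemma 3 in Step 2, and let $\bar\omega_G=\mathbb E_\nu[\omega_j\mid G]$. By the second inequality of (5), this call has $\sigma_G\le\varepsilon+2\bar\omega_G$.

In the distance $\gamma W$, some prototype is within $\sigma_G+\varepsilon$ of the mean of $\pi_j$ over $G$. By Jensen's inequality, the average distance over $G$ from $\pi_j$ to this mean is at most $\sigma_G$. Hence

$$\mathbb E_\nu[a_j\mid G]\le\bar\omega_G+2\sigma_G+\varepsilon\le5\bar\omega_G+3\varepsilon.$$

Averaging over the cells and using Lemma 5 gives

$$\mathbb E_\nu a_j\le23\varepsilon+20\,\mathbb E_\nu e_{j-1}\le283T\varepsilon.$$

By Theorem 1, $e=e_T+A$ is a valid error function for $h_T$, and

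$$\mathbb E_\nu e\le13T\varepsilon+\varepsilon+576T^4\varepsilon\log(4L^3)+566T^2\varepsilon=O(T^4\varepsilon\log L).$$

Each stage runs Lemma 2 three times with polynomial parameters, and solves $L^2$ transport problems of size $L$. Evaluating $h_j$ only replays its own updates, and evaluating $Y_j$ requires $j$ predictor evaluations. The total cost is therefore polynomial. ∎

## D Auxiliary proofs

We again divide the failure probability among all randomized steps.

### D.1 Proof of Theorem 3

Take $\Delta=\varepsilon/\log(4L^3)$. In Step 4, regress each coordinate of $f_j(h_{j-1}(X_1))$ and clip the result to $[0,1]$. Then multiply by $\gamma$ and add $c$. This gives $\mathbb E_\nu\|h_j-\bar Z_j\|\le\varepsilon/T$. By (6) and (2), $\mathbb E_\nu e_j\le\varepsilon$ for all $j\le T$.

In Step 2, regress the $L$ indicators of $\zeta_j(X_1)$ and take a nearest point of the simplex in $\ell_1$. The result $\hat\pi_j$ satisfies $\mathbb E_\nu\|\hat\pi_j-\pi_j\|_1\le2L\varepsilon/(KT)\le\varepsilon$. Use its values at $L$ fresh samples as prototypes.

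Lemma 5 gives $\mathbb E_\nu\gamma W(\hat\pi_j,q_j)\le9\varepsilon$. By (5), the expected $\gamma W$-distance from $\hat\pi_j(X)$ to $q_j(S)$ is then at most $10\varepsilon$. Lemma 4 gives $\mathbb E_\nu a_j\le9\varepsilon+31\varepsilon=40\varepsilon$. By Theorem 1, the accuracy is at most $2\varepsilon+T\varepsilon+80T\varepsilon\le83T\varepsilon$. ∎

### D.2 Proof of Proposition 1

Replace $k$ by $k/\varepsilon$ in the choice of $L$, and take $\Delta=\varepsilon/\log(4L^3)$. In Step 4, apply Lemma 2 to $Z_j$ with $\alpha=\varepsilon/k$. As tests, use subgradients of $\|z-m\|$ for all $m$ in an $\varepsilon$-net of $[0,1]^K$. The logarithm of the number of tests is polynomial, and hence so is the sample size.

Let $m(x)$ be the net point nearest to $u_j(x_G)$, where $G$ is the cell of $x$. By (5), $\mathbb E_\nu\|m-u_j\|\le2\varepsilon$. Convexity and (7), summed over the cells, give

$$\mathbb E_\nu\|h_j-m\|\le\mathbb E_\nu\|\bar Z_j-m\|+\varepsilon.$$

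With (6) and (2), we conclude that $\mathbb E_\nu e_j\le\mathbb E_\nu e_{j-1}+5\varepsilon$.

In Step 2, apply Lemma 3 to the cells of probability at least $\varepsilon/k$. The remaining cells contribute at most $\varepsilon$ to $\mathbb E_\nu a_j$. By (5), $\sum_G\nu(G)\sigma_G\le2\varepsilon+2\mathbb E_\nu\omega_j$. The argument of Section C.3 then gives $\mathbb E_\nu a_j=O(T\varepsilon)$, and Theorem 1 completes the proof. ∎

### D.3 Proof of Corollary 1

Perform Step 1 once more and let $\phi=\zeta_{T+1}$. Both theorems established $\mathbb E_\nu e_T\le\eta$, so Lemma 5 gives $\mathbb E_\nu\|\phi-h_T\|\le7\eta$. Let $X\sim\nu$, and let $\tilde X$ be a conditionally independent copy given $\phi(X)$. Accuracy of the embedding implies $\mathbb E\,d(X,\tilde X)\le16\eta$.

For an atom $s$, let $\bar r_s$ be the mean of $r(X_0)$ and $Q_s$ the law of $\phi(X_1)$, both conditioned on $\phi(X_0)=s$. Define $\hat M$ by their empirical estimates $\hat r_s,\hat Q_s$, and put

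$$g(s)=|\hat r_s-\bar r_s|+\|\hat Q_s-Q_s\|_1.$$

By Hoeffding's inequality, polynomially many transitions ensure $\mathbb E_\nu g(\phi(X))\le\eta$.

Set $D(x)=d(x,\phi(x))$. The fixed-point equation, convexity of $W_d$, and the bound $W_d(P_{\tilde x},\phi_*P_{\tilde x})\le PD(\tilde x)$ give

$$D(x)\le\mathbb E\bigl[d(x,\tilde X)+\gamma PD(\tilde X)\bigm|\phi(\tilde X)=\phi(x)\bigr]+g(\phi(x)).$$

Integrating, we get $\mathbb E_\nu[D-\gamma PD]\le17\eta$. The left side equals $(1-\gamma)\mathbb E_{\nu_0}D$. ∎

### D.4 Proof of Theorem 4 and the accompanying claims

Suppose that $2\ell m^2+1<k_\varepsilon(M)$. Form a random chain $M'$ by replacing each $\mu_i$ with the empirical measure of $2m^2$ independent draws from it. At most $2\ell m^2+1$ states are reachable in $M'$, so its distance from $M$ always exceeds $\varepsilon$.

A transition of $M'$ picks $i\sim w(x)$ and then a uniform index into the $i$th list of draws. Until some entry is selected twice, the answers can be coupled exactly with those of $M$. A repeat has probability at most $\binom m2/(2m^2)\le1/4$. The acceptance probability, averaged over $M'$, is therefore at least $2/3-1/4>1/3$, a contradiction. ∎

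*The converse.* Suppose that a chain with state set $\mathcal Y$ is within $\varepsilon'\le1/2$ of $M$, and let $g(x)=d(x,\mathcal Y)$. The fixed-point equation gives $g\ge\gamma Pg$, so $\gamma^tP^tg(x_0)\le\varepsilon'$ for every $t$. Splitting the sum defining $\nu$ at the first $t$ with $\gamma^t\le\varepsilon'$ gives $\mathbb E_\nu g=O(\varepsilon'\log(1/\varepsilon'))$.

Replace each $y\in\mathcal Y$ by a state of $M$ that is nearest to it up to $\varepsilon'$. The resulting set $S$ satisfies $d(x,S)\le2g(x)+\varepsilon'$. For a suitable $\varepsilon'=\varepsilon/\mathrm{poly}(T)$, Theorem 3 and Corollary 1 then produce a model within $\varepsilon/2$ of $M$, when the data come from $M$.

To obtain a test, we must also handle alternatives that are not compressible. For any chain, the proofs of Theorem 1, Theorem 3 and Corollary 1 bound the model error by $\mathrm{poly}(T)$ times the sum of three quantities:

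- the accuracy parameter;
- the largest mean distance from $h_{j-1}(X)$ to the atoms;
- the largest mean $\gamma W$-distance from $\hat\pi_j(X)$ to the prototypes.

Compressibility was used only to bound the last two, and both can be estimated from fresh samples. We accept if these estimates certify a model error of at most $\varepsilon/2$ and the model is within $\varepsilon/2$ of $M$.

*An exponential example.* Take $2^{\Omega(n)}$ distributions on $\{1,\dots,n\}$ with pairwise total variation distance at least $1/4$. Let $x_0$ move to a uniformly chosen member $p$ of this family, and let $p$ move to $i\sim p$. State $i$ is absorbing with reward $i/n$, and all other rewards are zero. Here $\ell=n+1$.

Distinct members are at distance at least $\gamma/(4n)$. A chain with at most half as many states as the family leaves half of the members at distance at least $\gamma/(8n)$ from all its states. Hence $k_\varepsilon(M)=2^{\Omega(n)}$ whenever $\varepsilon<\gamma^2/(16n)$.
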